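# Randomized Stochastic Optimization under an $l_\rho$ Lyapunov Condition: How Far Outside the Prior Set One Must Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimization of a function with Lipschitz gradient under an $l_\rho$ Lyapunov condition, $1<\rho<2$, is studied. Convexity is not assumed. The minimum point is known to lie in an $l_r$-ball, $1\le r<\infty$, and measurements are confined to the concentric ball $\lambda$ times larger. An explicit threshold $\lambda_*(\rho,r)\in(1,2^{1/r}]$ is found. For $\lambda\ge\lambda_*$ and fixed constants of the problem, a number of measurements polynomial in the dimension suffices under almost arbitrary noise with bounded $\rho$th moment. For $\lambda<\lambda_*$, there are a condition number and an accuracy, both independent of the dimension, for which exponentially many queries are necessary, even with exact derivatives or a quantum computer. For $\lambda=1$ and $\rho\to2$, the condition number at which this obstruction appears has exact order $1/(2-\rho)$.

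## 1. INTRODUCTION

When a function is minimized from measurements, a convex set $\Theta\subset\mathbb R^q$ containing the minimum point $\theta_*$ is often known in advance. It is customary to keep the search near this set by projection, and for a real plant it may be unsafe to measure elsewhere. We determine the cost of this restriction.

Randomized algorithms with one measurement per iteration go back to [1–3]. They tolerate "almost arbitrary" noise, which need not be centered or random. Their accuracy for strongly convex functions, including problems with convex constraints, is analyzed in [4]. Vakhitov, Granichin, and Sysoev [5] treated noise with a moment of order $\rho\in(1,2]$. They replaced convexity by the requirement that the $\rho$th power of the $l_\rho$-distance to $\theta_*$ be a Lyapunov function, and they allowed projection onto any convex compact set containing $\theta_*$. A stronger condition of this type was later used for unconstrained stochastic gradient descent [6].

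We show that for $\rho<2$ the accuracy of the projected algorithm of [5] admits no bound polynomial in $q$, even if $\Theta$ is a Euclidean ball. The same is true of every algorithm that measures close enough to this ball. We find the exact factor by which the ball must be enlarged, and the order of the condition number below which no enlargement is needed. For Cartesian powers of an arbitrary convex body, we also identify the set that must be accessible to measurement.

The underlying geometric fact is classical. In a non-Euclidean norm, a point outside a convex set may be impossible to move without increasing its distance to some point of the set. Such *minimal points*, including those of a ball, were studied by Beauzamy and Maurey [7]; see also [8].

Two recent results are closest to ours. Haslebacher, Lill, Schnider, and Weber [9], following Chen, Li, and Yannakakis [10], find fixed points of $l_p$-contractions of a cube with polynomially many exact queries at generalized centerpoints. Our algorithm also queries a center of the remaining candidates. It works with noisy scalar values and enlarges an $l_r$-ball at most $2^{1/r}$ times, whereas the circumscribed cube requires the factor $q^{1/r}$. Su, Zhang, and Zhao [11] found an exponential gap between queries in the whole space and queries in a ball for a different problem, the search for a stationary point under a nondegeneracy condition that leaves the sign of the curvature free. In our problem the target is a global minimum, the gradient flow approaches it monotonically in $l_\rho$, and the gap disappears at $\rho=2$.

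## 2. FORMULATION OF THE PROBLEM AND MAIN ASSUMPTIONS

Throughout, $1<\rho<2$, $\rho'=\rho/(\rho-1)$, and the index $i$ denotes a coordinate. Norms and the scalar product are normalized:
$$\|x\|_r^r=\frac1q\sum_i|x_i|^r,\qquad \langle x,y\rangle=\frac1q\sum_ix_iy_i,\qquad B_r=\{x:\|x\|_r\le1\}.$$
Thus $\|x\|_r$ is nondecreasing in $r$. The gradient is the usual vector of partial derivatives, and $\mathbf 1=(1,\dots,1)$. The function $J(t)=|t|^{\rho-1}\operatorname{sgn}t$ is applied to vectors coordinatewise.

At chosen points $x_n$ we observe
$$y_n=F(x_n,w_n)+v_n,$$
where the $w_n$ have a common unknown distribution. We must estimate the minimum point $\theta_*\in\Theta$ of $f(x)=\mathrm E F(x,w)$.

**(A.1)** The function $f$ has a unique minimum point $\theta_*$, and
$$\langle J(x-\theta_*),\nabla f(x)\rangle\ge m\|x-\theta_*\|_\rho^\rho\quad\text{for all }x\in\mathbb R^q,\qquad m>0.$$

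**(A.2)** For all $x,x',w$,
$$\|\nabla F(x,w)-\nabla F(x',w)\|_{\rho'}\le M\|x-x'\|_{\rho'}.$$

**(A.3)** $|F(x,w)|\le Gq(1+\|x\|_2^2)$ and $\mathrm E|v_n|^\rho\le\sigma^\rho$.

Conditions (A.1) and (A.2) are those of [5], where the constant is $\mu=\rho m$. Condition (A.3) quantifies the boundedness assumed there. We call $\kappa=M/m$ the condition number.

Let $\Delta_n$ have independent coordinates equal to $\pm1$ with probability $1/2$. As in [5], we assume that $\Delta_n$ and $w_n$ are independent of each other, and jointly independent of $v_n$ and the preceding history. The algorithm of [5], with a fixed set $\Theta$, is
$$x_n=\widehat\theta_{n-1}+\beta_n\Delta_n,\qquad \widehat\theta_n=\mathcal P_\Theta\Big(\widehat\theta_{n-1}-\frac{\alpha_n}{\beta_n}\Delta_ny_n\Big).\tag{1}$$
Its analysis starts from the inequality
$$\|\mathcal P_\Theta(x)-\theta_*\|_\rho\le\|x-\theta_*\|_\rho .\tag{2}$$
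This holds for coordinate boxes, and for all convex sets when $\rho=2$. Section 5 shows that it fails in general.

For lower bounds we admit far more powerful methods. Given $D\subset\mathbb R^q$, a *$D$-algorithm* is any adaptive randomized procedure whose queries lie in $D$. A query at $x$ returns the exact value and all derivatives of $f$ at $x$. The output $\widehat\theta$ may be any point of $\mathbb R^q$.

We call $D$ *insufficient* for $\Theta$, with positive constants $m,M,G,\varepsilon,c$, if the following holds. For every $n$ and every $D$-algorithm with $n$ queries, there is a function $F=f\in C^\infty$ satisfying (A.1)–(A.3), with $\theta_*\in\Theta$, such that
$$\mathrm P\{\|\widehat\theta-\theta_*\|_\rho\le\varepsilon\}\le2(n+1)e^{-cq}.\tag{3}$$

## 3. CENTERS AND THE MAIN ALGORITHM

The *center* of a finitely supported distribution $\pi$ is the unique minimizer of $z\mapsto\mathrm E_{s\sim\pi}\|z-s\|_\rho^\rho$. It is determined, coordinate by coordinate, by the equation
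$$\mathrm E_{s\sim\pi}J(z-s)=0 .$$
Let $H(\Theta)$ be the closure of the set of centers of such distributions on $\Theta$. Centers are minimal points in the sense of [7].

For $1\le r<\infty$, define $\lambda_*=\lambda_*(\rho,r)$ by
$$\lambda_*^{-r}=\inf_{a,b>0}\frac{b^{\rho-1}|1-a|^r+a^{\rho-1}(1+b)^r}{a^{\rho-1}+b^{\rho-1}}.\tag{4}$$
The fraction is $\mathrm E|\xi|^r$ for the random variable $\xi$ with values $1-a$, $1+b$ and center $1$.

**Lemma 1.** *We have $1<\lambda_*\le2^{1/r}$ and $H(B_r)\subset\lambda_*B_r$.*

Let $\Theta\subset[-d,d]^q$, $d\ge1$, be convex and compact, and let $0<\beta\le h\le1$. Choose an $h$-net $S\subset\Theta$ for the norm $\|\cdot\|_\rho$, with $N\ge2$ points. One point from each grid cell meeting $\Theta$ gives $\ln N\le q\ln(1+2d/h)$.

Start from the uniform distribution $\pi_1$ on $S$. At step $k$, use one of two rules:

(a) $z_k$ is the center of $\pi_k$, and $\omega=0$;

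(b) $z_k$ is the mean of $\pi_k$, and $\omega=2(2-\rho)$.

Thus $z_k\in H(\Theta)$ under rule (a), and $z_k\in\Theta$ under rule (b). Take any point $z_k'$, determined by the past, with $\|z_k'-z_k\|_\rho\le h$. Put
$$\begin{cases}
x_k=z_k'+\beta\Delta_k,\qquad g_k=\Delta_ky_k/\beta,\\[2pt]
R_k(s)=\langle J(z_k-s),g_k\rangle-\dfrac{\omega M}{\rho'}\|z_k-s\|_\rho^\rho,\\[6pt]
\pi_{k+1}(s)\propto\pi_k(s)e^{\alpha R_k(s)},\qquad \widehat\theta_n=\dfrac1n\displaystyle\sum_{k=1}^nz_k .
\end{cases}\tag{5}$$

The update is the usual exponential weighting. Rule (a) makes the average of $R_k$ vanish whatever the observation is. This is a form of Blackwell's condition; see [12] for both ideas.

## 4. ACCURACY AND LOWER BOUNDS

Let $F_0$ bound $|F|$ at all possible measurement points, and put $Y=4d(F_0+\sigma)+md^2$. By (A.3), $Y$ can be taken polynomial in $q$ and $d$.

**Theorem 1.** *Let (A.1)–(A.3) and the independence assumption of Section 2 hold. Use rule (a) with any $\kappa$, or rule (b) with $\kappa\le\frac1{4(2-\rho)}$. Then algorithm (5) with $\alpha=\frac\beta Y\big(\frac{\ln N}n\big)^{1/\rho}$ satisfies*
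$$\mathrm E\|\widehat\theta_n-\theta_*\|_\rho^\rho\le C(\rho,\kappa)h^\rho+\frac{8Y}{m\beta}\Big(\frac{\ln N}{n}\Big)^{1/\rho'} .$$

So it is enough to be able to measure near every point of $H(\Theta)$. The next theorem shows that forbidding a neighborhood of just one point can make the problem exponentially hard.

**Theorem 2.** *Let $h>0$ and $D=\{x:\|x-z^0\|_\rho\ge h\}$. For all sufficiently large $q$, the set $D$ is insufficient for $\Theta$ in each of the following cases:*

(1) *$\Theta=B_r$ with $1\le r<\infty$, and $z^0\in\lambda_*B_r$ satisfies $\|z^0\|_\infty\le T$ for a fixed $T\geq1$; if $r>\rho$, the bound on $\|z^0\|_\infty$ is not needed;*

(2) *$\Theta=K\times\dots\times K$, where $K$ is a fixed compact convex set with nonempty interior, and $z^0\in H(\Theta)$.*

*The constants $m,M,G,\varepsilon,c$ and the lower limit on $q$ depend only on $\rho$, $h$, and either $r,T$ or $K$.*

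**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For every $\rho\in[3/2,2)$ and $r\in[1,\infty)$, there is $\lambda>1$ such that $\lambda B_r$ is insufficient for $B_r$ for all large $q$. The constants are independent of $q$ and satisfy $\kappa\le C_0/(2-\rho)$.*

**Corollary.** *Let $\theta_*\in B_r$, $1\le r<\infty$, and let measurements be confined to $\lambda B_r$, $\lambda\ge1$.*

(1) *If $\lambda\ge\lambda_*$, then for any fixed $m,M,G,\sigma$, a number of noisy measurements polynomial in $q$ and $1/\varepsilon$ gives $\mathrm E\|\widehat\theta-\theta_*\|_\rho^\rho\le\varepsilon^\rho$.*

(2) *If $\lambda<\lambda_*$, then for some $m,M,G,\varepsilon$ independent of $q$, accuracy $\varepsilon$ with probability $1/2$ requires a number of queries exponential in $q$.*

(3) *Let $\lambda=1$. The conclusion of (1) holds whenever $\kappa\le\frac1{4(2-\rho)}$. For $\rho\ge3/2$, the conclusion of (2) holds with $\kappa\le\frac{C_0}{2-\rho}$.*

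All proofs are collected in the Appendix.

**Remarks.** (1) The difficulty comes entirely from the restriction on the queries. The inequality $|u+t|^\rho\le|u|^\rho+\rho J(u)t+2|t|^\rho$ and (7) below show that an unrestricted exact gradient step multiplies $\|x-\theta_*\|_\rho^\rho$ by at most $1-\rho m\alpha+2(M\alpha)^\rho$. For small $\alpha$, this is linear convergence at a rate independent of $q$.

(2) Algorithm (1) with $\Theta=B_r$ measures in $(1+\beta_n)B_r$. If $\beta_n\le\beta<\lambda_*-1$, assertion (2) of the Corollary applies to it, whichever map into $B_r$ serves as the projection and whatever the steps $\alpha_n$ are. Thus the use of (2) in [5] cannot be repaired by another argument that keeps the number of steps polynomial.

(3) For $\Theta=B_r$, one may let $S$ consist of the points of $B_r$ with all $|s_i|^r\in h^r\mathbb Z$. Then $\ln N\le q\ln(1+2qh^{-r})$, and $\pi_k$ is a product measure conditioned on one integer knapsack constraint. Algorithm (5) uses only its one-dimensional marginals. Dynamic programming finds them in a number of arithmetic operations polynomial in $q$ and $1/h$.

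## 5. AN EXAMPLE

Take $\rho=1.2$, the exponent used in the example of [5], and $r=2$. Since $(1/32)^{0.2}=1/2$, a variable equal to $0$ with probability $1/3$ and to $t$ with probability $2/3$ has center $32t/33$.

Let $q=3$, and let $s^1,s^2,s^3\in B_2$ be the permutations of $(0,\sqrt{3/2},\sqrt{3/2})$. The center of the uniform distribution on them is
$$z=\tfrac{32}{33}\sqrt{3/2}\;\mathbf 1=1.187\ldots\cdot\mathbf 1\notin B_2 .$$
It is the unique minimizer of $\sum_j\|x-s^j\|_\rho^\rho$. Hence every point of $B_2$ is farther than $z$ from at least one $s^j$, and no map into $B_2$ satisfies (2) for all $\theta_*\in B_2$.

The same distribution gives $\lambda_*(1.2,2)>1.187$. In high dimension, permission to exceed the radius of the Euclidean ball by 18% therefore leaves the problem exponentially hard. For the $l_1$-ball, $\lambda_*(1.2,1)\ge16/11$, so even 45% is not enough. Taking $a=1$ and $b=\rho-1$ in (4) shows that $\lambda_*\to2^{1/r}$ as $\rho\to1$.

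## 6. QUANTUM COMPUTER AND QUERIES IN SUPERPOSITION

In [5] the function is also evaluated on a superposition of perturbed points. This does not remove the obstruction.

A *quantum $D$-algorithm* has a query register whose basis is indexed by an at most countable subset of $D$, and an arbitrary workspace. It alternates unitary operators independent of $f$ with queries
$$O_f=\sum_x|x\rangle\langle x|\otimes U_{f,x},$$
and ends with a measurement. Here $U_{f,x}$ is any unitary operator determined by $x$ and by the value and derivatives of $f$ at $x$. The oracle $|x\rangle|y\rangle\mapsto|x\rangle|y\oplus f(x)\rangle$ of [5] has this form at every precision.

**Theorem 4.** *Theorems 2 and 3 hold for quantum $D$-algorithms, with $n+1$ in (3) replaced by $(2n+1)^2$. In particular, both thresholds in the Corollary are unchanged.*

The proof uses the hybrid argument of Bennett, Bernstein, Brassard, and Vazirani [13].

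## 7. CONCLUSIONS

Under an $l_\rho$ Lyapunov condition, the set containing the minimum and the set where one must measure are different. For $l_r$-balls in high dimension, their radii differ exactly by the factor (4). For powers of a convex body, the second set is the set of centers $H(\Theta)$, in the sense of Theorems 1 and 2.

The functions in our lower bounds are smooth and have a single stationary point, but they are not convex. We have not optimized the degree of the polynomial upper bound, the exponent $c$, or the constant $C_0$.

## APPENDIX

We use Hoeffding's two bounds [14]. First, if $X$ ranges over an interval of length $l$, then $\ln\mathrm Ee^{X-\mathrm EX}\le l^2/8$. Second, if independent $X_j$ range over intervals of lengths $l_j$, then
$$\mathrm P\Big\{\sum_j(X_j-\mathrm EX_j)\le-t\Big\}\le\exp\Big(-2t^2\Big/\sum_jl_j^2\Big).\tag{6}$$

**Proof of Lemma 1.** For $a=1$, the fraction in (4) equals $(1+b)^r/(1+b^{\rho-1})$. This is less than $1$ for small $b$, so $\lambda_*>1$.

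If $b\le a$, the value $1+b$ has probability at least $1/2$. If $b>a$, then $\mathrm E\xi-1$ has the sign of $a^{\rho-1}b-b^{\rho-1}a>0$. In both cases $\mathrm E|\xi|^r\ge1/2$, so $\lambda_*\le2^{1/r}$.

Now let $\xi$ be any finitely supported variable with center $1$. Put
$$A=\mathrm E(1-\xi)_+^{\rho-1}=\mathrm E(\xi-1)_+^{\rho-1},\qquad \phi(t)=|t|^r-\lambda_*^{-r}.$$
By (4), $b^{\rho-1}\phi(1-a)+a^{\rho-1}\phi(1+b)\ge0$. Multiply by $\mathrm P\{\xi=1-a\}\mathrm P\{\xi=1+b\}$ and sum over $a,b>0$. This gives $A\,\mathrm E\{\phi(\xi);\xi\ne1\}\ge0$. Since $\phi(1)>0$, and $A=0$ only if $\xi\equiv1$, we obtain $\mathrm E\phi(\xi)\ge0$.

By homogeneity, the center $z$ of any finitely supported scalar variable satisfies $|z|^r\le\lambda_*^r\mathrm E|\xi|^r$. Averaging over the coordinates proves the inclusion. ∎

**Proof of Theorem 1.** The Hessian of any mollification of $f$ is symmetric and has norm at most $M$ on $l_{\rho'}$. By duality, it has the same norm on $l_\rho$. Passing to the limit, we get
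$$\|\nabla f(x)-\nabla f(x')\|_\rho\le M\|x-x'\|_\rho .\tag{7}$$
Since $\nabla f(\theta_*)=0$, Hölder's inequality and (A.1) give $m\le M$.

Let $\mathrm E_k$ denote expectation given the history before step $k$, and let $\bar g_k=\mathrm E_kg_k$. By independence, $\bar g_k=\beta^{-1}\mathrm E_k\{\Delta_kf(x_k)\}$. Its $i$th coordinate equals
$$\frac12\int_{-1}^1\mathrm E_k\,\partial_if(z_k'+\beta\Delta_k^{i,t})\,dt,$$
where $\Delta_k^{i,t}$ is $\Delta_k$ with its $i$th coordinate replaced by $t$. By (7), this differs from $\mathrm E_k\partial_if(x_k)$ by at most $M\beta$. Therefore
$$\|\bar g_k-\nabla f(z_k)\|_\rho\le M\beta+M(h+\beta)\le3Mh.$$
Put $u=\|z_k-\theta_*\|_\rho$ and $U=u+3h$. Then $\|\bar g_k\|_\rho\le MU$.

Write $\pi_k[\cdot]$ for averaging over $s\sim\pi_k$, and let $A=\pi_k[\|z_k-s\|_\rho^\rho]$. We claim that
$$\big\|\pi_k[J(z_k-s)]\big\|_{\rho'}\le\omega A^{1/\rho'} .\tag{8}$$
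Under rule (a), the left side is zero. For rule (b), note that
$$|J(t)-t|\le(2-\rho)(1+|t|^\rho).$$
For $0\le t\le1$ this follows from $t^{\rho-1}\le1+(\rho-1)(t-1)$. For $t\ge1$ it follows from the weighted arithmetic–geometric mean inequality $t\le(\rho-1)t^{\rho-1}+(2-\rho)t^\rho$. Thus $\mathrm EX=0$ and $\mathrm E|X|^\rho=1$ imply $|\mathrm EJ(X)|\le2(2-\rho)$. Scaling in each coordinate gives (8).

By (8) and the inequalities of Hölder and Young,
$$\mathrm E_k\,\pi_k[R_k]\le\omega M\big(A^{1/\rho'}U-A/\rho'\big)\le\omega MU^\rho/\rho .$$
Choose $s_*\in S$ with $\|s_*-\theta_*\|_\rho\le h$. From (A.1) and $|J(t)-J(t')|\le2|t-t'|^{\rho-1}$, we obtain
$$\mathrm E_kR_k(s_*)\ge mu^\rho-3Mhu^{\rho-1}-2Mh^{\rho-1}U-\omega MU^\rho/\rho' .$$
Under either rule, $\omega M\le m/2$. Also $U^\rho\le u^\rho+6hU^{\rho-1}$ and $hU^{\rho-1}\le h^{\rho-1}U$. Hence, using Young's inequality once more,
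$$\mathrm E_k\{R_k(s_*)-\pi_k[R_k]\}\ge\frac m2u^\rho-8Mh^{\rho-1}U\ge\frac m4\big(u^\rho-C(\rho,\kappa)h^\rho\big).\tag{9}$$

Since $z_k\in[-d,d]^q$, the oscillation $l_k$ of $R_k$ on $S$ is at most $4d|y_k|/\beta+md^2$. Thus $\mathrm El_k^\rho\le(Y/\beta)^\rho$. Hoeffding's first bound and the trivial bound give
$$\ln\pi_k[e^{\alpha R_k}]-\alpha\pi_k[R_k]\le\min\{\alpha l_k,(\alpha l_k)^2/8\}\le(\alpha l_k)^\rho .$$
On the other hand,
$$\sum_{k=1}^n\ln\pi_k[e^{\alpha R_k}]=\ln\pi_1\big[e^{\alpha\sum_kR_k}\big]\ge\alpha\sum_{k=1}^nR_k(s_*)-\ln N .$$
Consequently,
$$\frac1n\sum_{k=1}^n\mathrm E\{R_k(s_*)-\pi_k[R_k]\}\le\frac{\ln N}{\alpha n}+\alpha^{\rho-1}\Big(\frac Y\beta\Big)^\rho=\frac{2Y}\beta\Big(\frac{\ln N}n\Big)^{1/\rho'} .$$
Combining this with (9) and the convexity of $\|\cdot\|_\rho^\rho$ proves the theorem. ∎

The lower bounds follow the familiar plan of hiding a modification of a fixed function in a random set that queries rarely hit; compare [15]. The main task is to keep (A.1) and (A.2) valid everywhere, with constants independent of $q$. Put $f_z(x)=\frac12\sum_i(x_i-z_i)^2$.

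**Lemma 2.** *Let $L\ge2$, $\rho\ge1+1/L$, and $0<\delta\le1$. Let $\theta,z,a\in\mathbb R^q$ satisfy*
$$1/L\le|a_i|\le L,\qquad z_i-\theta_i=t_ia_i,\qquad 1/2\le t_i\le3/2 .$$
*Define $Q_\theta(x)=q^{-1}\sum_iQ_i(x_i)$, where*
$$Q_i(u)=\Big(1-\frac{t_i}{\rho'}\Big)|u-\theta_i|^\rho-\frac{t_i}\rho|a_i|^\rho .$$
*Then there is $f\in C^\infty$ with minimum point $\theta$ that satisfies (A.1) and (A.2) with $m=\delta/(32L^2)$ and $M=C(L)$. Moreover, $|f-f_z|\le C(L)q$ everywhere, and $f=f_z$ on $\{Q_\theta\ge\delta\}$.*

**Proof.** Translate so that $\theta=0$. The constants $C,\tau,\nu,\Lambda$ below depend only on $L$. Put $\delta_0=1/(16L^2)$, $p_i=1-t_i/\rho'$, and $b_i=t_i|a_i|^\rho/\rho$. Then
$$1/4\le p_i\le1,\qquad 4\delta_0\le b_i\le2L^2,\qquad |z_i|\le2L .$$
Let $\Gamma_i(u)=J(u)(u-z_i)$. Young's inequality gives $\Gamma_i\ge Q_i$. Choose $\tau\in(0,1)$ with $2L\tau^{1/L}\le\delta_0$. Then
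$$\Gamma_i(u)-Q_i(u)\ge b_i-|z_i|\tau^{\rho-1}\ge3\delta_0\qquad\text{for }|u|\le\tau.\tag{10}$$

*Smoothing of $Q_i$.* Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\tau/2,\tau/2]$, and zero outside $[-\tau,\tau]$. Choose $\nu>0$ with $\nu|\eta'|\le\tau/2$ and $\sqrt\nu\le\delta_0/2$. Put
$$\varphi(u)=(u^2+\nu\eta(u))^{\rho/2},\qquad \chi_i(u)=(2L+z_iu)\eta(u).$$
Then $0\le\varphi(u)-|u|^\rho\le\delta_0/2$ and $0\le\chi_i\le4L$. The derivative $\varphi'(u)$ has the sign of $u$, and $|\varphi'(u)|\ge\tau/8$ for $|u|\ge\tau/2$.

Choose $\Lambda$ such that $4L/\Lambda\le\delta_0/2$ and $\Lambda\tau/32\ge\sup|\chi_i'-z_i|$ for all $i$. Define
$$W_i=p_i\varphi+\chi_i/\Lambda-b_i .$$
These functions satisfy
$$Q_i\le W_i\le\min\{\Gamma_i,\ Q_i+\delta_0\},\qquad u\,\big(\Lambda W_i'(u)-z_i\big)\ge0 .\tag{11}$$
The first relation follows from (10), since $W_i=Q_i$ outside $[-\tau,\tau]$. The second holds for $|u|\le\tau/2$ because $\chi_i'=z_i$ there, and elsewhere by the choice of $\Lambda$. In addition, $|W_i''|\le C$ and $|W_i'(u)|\le C+2|u|^{\rho-1}$.

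*Definition of $f$.* Let $\Psi'$ be the convolution of $s\mapsto\min\{1,(3\delta/4-s)_+/\delta_0\}$ with a smooth probability density supported in $[-\delta/4,\delta/4]$. Let $\Psi$ be its primitive that vanishes on $[\delta,\infty)$. Then
$$0\le\Psi'\le1,\qquad|\Psi''|\le1/\delta_0,\qquad\Psi'(s)\ge\min\{1,(\delta/2-s)/\delta_0\}.\tag{12}$$
Put
$$W(x)=\frac1q\sum_iW_i(x_i),\qquad f=f_z+\Lambda q\,\Psi(W).$$
Since $W\ge Q_\theta\ge-2L^2$, we have $|f-f_z|\le Cq$, and $f=f_z$ on $\{Q_\theta\ge\delta\}$.

*Condition (A.1).* Fix $x$, and write $\psi=\Psi'(W(x))$, $V=\|x\|_\rho^\rho$, and $\Gamma=\langle J(x),x-z\rangle$. Then
$$\partial_if(x)=(1-\psi)(x_i-z_i)+\psi\big(x_i+\Lambda W_i'(x_i)-z_i\big),$$
so (11) gives
$$\langle J(x),\nabla f(x)\rangle\ge(1-\psi)\Gamma+\psi V .\tag{13}$$
If $\psi=1$, the right side equals $V$. If $\|x\|_\rho\ge4L$, Hölder's inequality gives $\Gamma\ge V/2$, so the right side is at least $V/2$.

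In the remaining case, $\psi<1$ and $V\le1/\delta_0$. By (11) and (12),
$$\Gamma\ge W\ge\delta/2-\psi\delta_0,\qquad W\le V-3\delta_0 .$$
Hence $V\ge2\delta_0$, and the right side of (13) is at least
$$(1-\psi)\delta/2+\psi(V-\delta_0)\ge(1-\psi)\delta/2+\psi V/2\ge\delta\delta_0V/2 .$$
This is the inequality in (A.1). It excludes stationary points other than $0$. Since $f$ tends to infinity at infinity, $0$ is its unique minimum point.

*Condition (A.2).* With $g_i=W_i'(x_i)$, the Hessian of $f$ is
$$I+\Lambda\psi\operatorname{diag}\big(W_i''(x_i)\big)+\Lambda\Psi''(W)\,g\langle g,\cdot\rangle .$$
The first two terms have norm at most $C$ on $l_{\rho'}$. The third vanishes unless $W<1$, and then $V\le4(1+2L^2)$. In that case the norm of $g\langle g,\cdot\rangle$ is
$$\|g\|_{\rho'}\|g\|_\rho\le\|g\|_{\rho'}^2\le(C+2V^{1/\rho'})^2,$$
which is bounded in terms of $L$. ∎

**Lemma 3.** *Let $L,\rho,\delta$ be as in Lemma 2, and fix $z,x^0\in[-L,L]^q$. Let $\theta$ be a finitely supported random vector whose coordinates form independent blocks of size at most $L$. Put $a=x^0-\theta$, and assume that:*

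(i) *every value of $\theta$ satisfies the conditions of Lemma 2;*

(ii) *each $a_i$ takes each sign with probability at least $1/L$;*

(iii) *$\mathrm P\{\theta\in\Theta\}\ge1/2$;*

(iv) *$\mathrm P\{Q_\theta(x)\le\delta\}\le e^{-c_1q}$ for every $x\in D$, where $c_1>0$.*

*Then $D$ is insufficient for $\Theta$, with the constants $m,M$ of Lemma 2 and with $G,\varepsilon,c$ depending only on $L$ and $c_1$.*

**Proof.** Let $f^\theta$ be the function of Lemma 2. It satisfies (A.3) with $G=C(L)$.

Fix $x\in\mathbb R^q$. By (i) and (ii), each event $|x_i-\theta_i|\ge1/L$ has probability at least $1/L$. By (6), applied to the blocks, at least $q/(2L)$ of these events occur, except with probability at most $e^{-q/(2L^3)}$. When they do, $\|x-\theta\|_\rho\ge\|x-\theta\|_1\ge1/(2L^2)$.

Put $\varepsilon=1/(3L^2)$, $c=\min\{c_1,1/(2L^3)\}$, and $p=2e^{-cq}$. From now on, condition $\theta$ on belonging to $\Theta$. By (iii),
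$$\mathrm P\{Q_\theta(x)\le\delta\}\le p\quad(x\in D),\qquad\mathrm P\{\|x-\theta\|_\rho\le\varepsilon\}\le p\quad(x\in\mathbb R^q).\tag{14}$$

Fix the internal randomness of a $D$-algorithm and run it on $f_z$. Its queries $x_1,\dots,x_n$ and its output do not depend on $\theta$. If $Q_\theta(x_k)>\delta$ for all $k$, then $f^\theta=f_z$ near each query, and the run on $f^\theta$ is identical. By (14), the probability of success on $f^\theta$, averaged over $\theta$ and the internal randomness, is at most $(n+1)p$. Some value of $\theta$ therefore satisfies (3). ∎

**Proof of Theorem 2.** We may assume that $h\le1$. In each case we first construct a random vector $\theta$ with independent blocks whose center $z$ satisfies $\|z-z^0\|_\rho\le h/2$. It will satisfy (i)–(iii) of Lemma 3 with $x^0=z$, $t_i=1$, and $L$ independent of $q$ and $z^0$.

*Case (1).* Let $t=h/(2T)$ and
$$z_i=(1-t)z_i^0+\tfrac t2\operatorname{sgn}z_i^0,$$
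where the sign of zero is taken to be $+1$. Then
$$t/2\le|z_i|\le T,\qquad\|z-z^0\|_\infty\le h/2,\qquad\|z\|_r\le\lambda_1:=(1-t)\lambda_*+t/2<\lambda_* .$$
By (4), there is a two-valued variable $\xi\neq1$ with center $1$ and $\lambda_1^r\mathrm E|\xi|^r<1$. Put $\theta_i=z_i\xi_i$, where the $\xi_i$ are independent copies of $\xi$. Then $\theta$ has center $z$, and (i) and (ii) hold for large $L$. Since $\mathrm E\|\theta\|_r^r\le\lambda_1^r\mathrm E|\xi|^r<1$, Chebyshev's inequality gives (iii) for large $q$.

If $r>\rho$, truncating the coordinates of an arbitrary $z^0\in\lambda_*B_r$ at level $T$ moves it by at most $(\lambda_*^rT^{\rho-r})^{1/\rho}$ in $\|\cdot\|_\rho$. This is at most $h/2$ for large $T$. The general case thus reduces to the bounded one with $h/2$ in place of $h$.

*Case (2).* Call a finitely supported distribution on $K$ *regular* if no atom agrees with the center in any coordinate. Centers of regular distributions are dense in $H(K)$. Indeed, the center depends continuously on the atoms and weights. After splitting and slightly moving the atoms, we may assume that there are at least two and that any two differ in every coordinate. Equality of a coordinate of the center with that of a given atom is then a nontrivial homogeneous linear equation in the weights. A small change of the weights violates all these equations.

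By compactness, finitely many regular distributions have centers forming an $h/2$-net of $H(K)$ in the maximum norm. Every block of $z^0$ belongs to $H(K)$. Draw the blocks of $\theta$ independently from the corresponding members of this finite family. An equation $\mathrm EJ(a_i)=0$ with $a_i\ne0$ forces both signs to occur, so (i)–(iii) hold.

*Verification of (iv).* In both cases $a=z-\theta$ and $\mathrm EJ(a_i)=0$. For $x\in D$, put $u=x-z$. Then $\|u\|_\rho\ge h/2$ and
$$\rho Q_\theta(x)=\frac1q\sum_i\big(|a_i+u_i|^\rho-|a_i|^\rho\big).\tag{15}$$
Consider the nonnegative function $\Phi(s,t)=|s+t|^\rho-|s|^\rho-\rho J(s)t$. On the set $|s|\le L$, $|t|\ge h/4$, the ratio $\Phi/|t|^\rho$ is continuous and positive, and it tends to $1$ uniformly as $|t|\to\infty$. Hence $\Phi(s,t)\ge c_2(|t|^\rho-(h/4)^\rho)$ for all $|s|\le L$ and all $t$, with some $c_2\in(0,1]$. It follows that
$$\rho\,\mathrm EQ_\theta(x)=\frac1q\sum_i\mathrm E\Phi(a_i,u_i)\ge c_2\big((h/2)^\rho-(h/4)^\rho\big)=:2\rho\delta .$$

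The event $Q_\theta(x)\le\delta$ is empty unless $\|u\|_\rho\le C(L)$. For such $u$, the $i$th summand of (15) ranges over an interval of length at most $C(L)(1+|u_i|)^{\rho-1}$. Since $2\rho-2\le\rho$, the squares of these lengths sum to at most $C(L)q$. Grouping them into blocks costs a factor of at most $L$. Now (6) gives (iv), and Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** Let $\zeta$ equal $1$ with probability $2/3-(2-\rho)/18$, and $-2$ otherwise. Since $1-2^{-t}\ge t/2$ on $[0,1]$,
$$\mathrm E\zeta=-\frac{2-\rho}6,\qquad\mathrm EJ(\zeta)=\frac23(1-2^{\rho-2})-\frac{2-\rho}{18}(1+2^{\rho-1})\ge\frac{2-\rho}6 .$$
As $\mathrm E\zeta<0$, we have $\mathrm E|1+s\zeta|^r<1$ for a small $s>0$. Fix $\lambda>1$ with $\mathrm E|\lambda+s\zeta|^r<1$.

Make the change of variables $x=\lambda\mathbf 1+s\tilde x$, $f(x)=s^2\tilde f(\tilde x)$. It preserves $m$ and $M$, and changes $G$ and $\varepsilon$ by factors independent of $q$. Points of $\lambda B_r$ satisfy $\sum_i\tilde x_i\le0$. We work in the new variables and omit the tildes.

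Let the $\theta_i$ be independent copies of $\zeta$, and let $x^0=0$ and $z=\frac12\mathbf 1$. Then
$$a_i=-\theta_i,\qquad t_i=1-\frac1{2\theta_i}\in\{1/2,\ 5/4\}.$$
Conditions (i) and (ii) of Lemma 3 hold with $L=3$. Condition (iii) holds for large $q$ by the law of large numbers.

The function $\bar Q(u)=\mathrm EQ_i(u)$ is convex, and direct calculation gives
$$\bar Q(0)=\tfrac12\mathrm EJ(\zeta)\ge\frac{2-\rho}{12},\qquad\bar Q'(0)=-\mathrm EJ(\zeta)-\frac{\rho-1}2\mathrm E|\zeta|^{\rho-2}<0 .$$
Let $\ell(u)=\bar Q(0)+\bar Q'(0)u$. Since $Q_i$ grows superlinearly, there is $T$ such that $Q_i(u)\ge\ell(u)$ for $|u|>T$ and both values of $\theta_i$.

Fix $x$ with $\sum_ix_i\le0$. Put $X_i=Q_i(x_i)$ if $|x_i|\le T$, and $X_i=\ell(x_i)$ otherwise. The $X_i$ are independent and range over intervals of uniformly bounded length. Moreover,
$$Q_\theta(x)\ge\frac1q\sum_iX_i,\qquad\frac1q\sum_i\mathrm EX_i\ge\frac1q\sum_i\ell(x_i)\ge\frac{2-\rho}{12}.$$
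By (6), condition (iv) holds with $\delta=(2-\rho)/24$. Since $L=3$, Lemma 3 gives an absolute constant $M$ and $m=\delta/288$. ∎

**Proof of the Corollary.** For the upper bounds, apply Theorem 1 with $d=q^{1/r}$, $\beta=h/d$, and $z_k'=(1-\beta)z_k$. Take $h$ to be a sufficiently small multiple of $\varepsilon$. Under rule (a), Lemma 1 gives
$$\|x_k\|_r\le(1-\beta)\lambda_*+\beta\le\lambda_*.$$
Under rule (b), $\|x_k\|_r\le1$. The quantities $Y$, $1/\beta$, and $\ln N$ are polynomially bounded in $q$ and $1/\varepsilon$, and so is the required $n$.

For assertion (2), apply Theorem 2 with $z^0=\lambda_*\mathbf 1$, $T=2$, and $h=\lambda_*-\lambda$. Every $x\in\lambda B_r$ satisfies $\|x-z^0\|_\rho\ge\lambda_*-\|x\|_1\ge h$. The lower bound in assertion (3) follows from Theorem 3. ∎

**Proof of Theorem 4.** Only the last paragraph of the proof of Lemma 3 changes. Run the algorithm on $f_z$. Let $\phi_k$ be its state before the $k$th query and $\phi$ its final state. Let $\phi^\theta$ be the final state of the run on $f^\theta$.

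Let $\Pi_\theta$ project onto the query points with $Q_\theta(x)\le\delta$. Let $\Pi'_\theta$ project onto the final outcomes within distance $\varepsilon$ of $\theta$. The two oracles agree on the kernel of $\Pi_\theta$. Replacing them one at a time gives $\|\phi^\theta-\phi\|\le2\sum_k\|\Pi_\theta\phi_k\|$, so
$$\|\Pi'_\theta\phi^\theta\|\le\|\Pi'_\theta\phi\|+2\sum_{k=1}^n\|\Pi_\theta\phi_k\| .$$
The states $\phi_k$ and $\phi$ do not depend on $\theta$. By (14), each norm on the right has mean square at most $p$. Minkowski's inequality bounds the average probability of success by $(2n+1)^2p$. ∎
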